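\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\poly}{\mathrm{poly}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{An Exact Fisher Rank Law for Universal Pauli Ans\"atze\\ on Generic Input States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The depth of a variational quantum circuit is often chosen by counting parameters. This assumes that every independent angle raises the rank of the quantum Fisher information matrix until the rank reaches its ceiling. We prove this assumption, with no error term, for generic input states. The ansatz is any repeated layer of $p$ independently trained Pauli rotations and a Clifford entangler whose dynamical Lie algebra is $\mathfrak{su}(2^N)$. The data are $s$ pure states with $1\le s\le 2^N/(Np)^c$, where $c$ is an absolute constant, so $N$ must be large. At every depth, for almost all angles and inputs, the rank is the smaller of the number of independent angles and $2^{N+1}s-s^2-1$. Below this ceiling, the number of independent angles is exactly affine in the depth after a polynomial transient. For the hardware-efficient ansatz with a CX chain and one generic input, the rank at depth $L$ is $\min(2NL,\,2^{N+1}-2)$. For a prescribed input such as $\ket0$, which can be exceptional, the law gives only an upper bound.
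\end{abstract}

\section{\label{sec:intro}Introduction}
A variational circuit is overparameterised once further layers stop raising the rank of its quantum Fisher information matrix (QFIM). Larocca et al.~\cite{larocca} bound this rank through the dynamical Lie algebra (DLA) and link its saturation to easier training. Their bound gives the height of the ceiling. It does not give the depth at which a circuit gets there.

Computations suggest that counting is enough. The rank of a hardware-efficient circuit rises linearly and then stops~\cite{haug2021}. Haug and Kim~\cite{haug2024} extend the QFIM to a set of training states, and relate its saturation to the number of parameters and states needed for learning. Seksaria, Desu, and Prabhakar~\cite{source} turn linear growth into a rule for choosing the depth. They prove their rank law as an upper bound, and find equality in exact computations on up to $12$ qubits, apart from two small exceptions. Wierichs, Kottmann, and Killoran~\cite{wierichs} check the analogous statement for brick wall unitaries on up to $5$ qubits.

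The published lower bounds that we know of are far from the count. They guarantee one new direction per block of layers, or per suitably chosen gate~\cite{haferkamp,li,brylinski}. The hardest point is the corner of the rank curve, where there are no spare angles and no spare directions. In the analogous problem for secant varieties, the general bounds of Blomenhofer and Casarotti~\cite{bc} leave a window around the corner undecided.

This work proves equality at every depth, including the corner, for every universal Pauli ansatz on sufficiently many qubits (Theorem~\ref{thm:main}). The inputs are generic states, and their number may be as large as $2^N$ divided by a polynomial. The input $\ket0$ of Ref.~\cite{source} is not generic, and we do not prove equality for it. The proof has three parts.

\textbf{Independent angles.} Limits of the circuit's tangent spaces can be made to contain operators of our choice. This shows that the number of independent angles grows at a constant integer rate, after polynomially many layers and over the whole range we need (Sec.~\ref{sec:angles}).

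\textbf{Rank deficit.} Moving the inputs does not move the circuit's generators. We use this to show that a deficit of even one direction forces every limit of tangent spaces to contain a large family of matrices with kernels of one fixed size (Sec.~\ref{sec:deficit}).

\textbf{Kernel size.} For each size we build a limit with no such family. Small kernels are excluded by a rank-metric code, large ones by counting products of Pauli strings, and the rest by a random-matrix bound (Sec.~\ref{sec:kernel}). These constructions control only part of the circuit, and that is enough for an exact conclusion.

\section{\label{sec:rank}QFIM rank}
Two counts bound the QFIM rank: the independent angles of the circuit, and the directions in which any unitary can move the data. This section defines both and states that the smaller one is attained.

\subsection{Setup and notation}
We work on $N\ge2$ qubits and write $d=2^N$. Pauli strings are identified up to sign when we count them, and circuits up to a global phase.

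\begin{definition}[Universal Pauli ansatz]
A Pauli ansatz repeats the layer
\begin{equation}
W\,e^{-i\theta_pH_p/2}\cdots e^{-i\theta_1H_1/2},
\end{equation}
with fresh independent angles each time. The $H_k$ are non-identity Pauli strings and $W$ is a Clifford unitary. The ansatz is universal if its DLA, generated by the operators $iW^jH_kW^{-j}$ with $j\in\Z$, is $\mathfrak{su}(d)$.
\end{definition}

Clifford gates between the rotations can be moved into $W$. The definition therefore covers the HEA, EfficientSU2, N-Local and Brickwork families of Ref.~\cite{source}. It places no condition on locality, on the coupling graph, or on the order of $W$.

Let $U(\bt)$ be the circuit of depth $L$. For its $\nu$th rotation, let $\hat H_\nu$ be the generator pulled back through the earlier gates, so that $\partial_\nu U=-\tfrac i2U\hat H_\nu$.

\begin{definition}[Independent angles]
The tangent space of the circuit is $T(\bt)=\mathrm{span}_\R\{\hat H_\nu\}$. The number of independent angles is $u(L)=\max_{\bt}\dim T(\bt)$.
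\end{definition}

Thus $u(L)$ is the dimension of the set of unitaries that the circuit implements. It discounts redundancies such as two rotations about one axis, and it does not involve any input state. By analyticity, almost every $\bt$ attains the maximum. We call these $\bt$ regular.

The data are $s$ pure states $\psi_1,\ldots,\psi_s$, the columns of a $d\times s$ matrix $\Psi$. Their QFIM $F(L)$ is the sum of the QFIMs of the outputs $U\psi_a$,
\begin{equation}
F_{\nu\nu'}=\sum_{a=1}^s\mathrm{Re}\,\bra{\psi_a}\hat H_\nu\big(I-\ket{\psi_a}\bra{\psi_a}\big)\hat H_{\nu'}\ket{\psi_a}.
\end{equation}
A real combination of the $\hat H_\nu$ gives a null vector of $F$ exactly when every $\psi_a$ is an eigenvector of it. Generic states are linearly independent and pairwise non-orthogonal, so the eigenvalues then agree. With $\cT=T\oplus\R I$, this gives
\begin{equation}
\rank F=\dim_\R\{S\Psi:S\in\cT(\bt)\}-1.
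\label{eq:eval}
\end{equation}
The matrix $\Psi^\dagger S\Psi$ is Hermitian, which puts $s^2$ real conditions on $S\Psi$. The rank is therefore at most
\begin{equation}
C_s=2sd-s^2-1.
\end{equation}
This is the ceiling of Ref.~\cite{haug2024}. At $s=1$ it is the dimension $2(2^N-1)$ of the space of pure states.

We write $\poly$ for a quantity bounded by $(Np)^{O(1)}$, and $\lesssim$ for an inequality up to an absolute constant. The operator norm is $\|\cdot\|$ and the Hilbert--Schmidt norm is $\|\cdot\|_2$.

\subsection{Rank law}
\begin{theorem}[Exact rank law]
\label{thm:main}
There is an absolute constant $c$ such that the following holds for every universal Pauli ansatz and every $s$ with
\begin{equation}
1\le s\le 2^N/(Np)^c.
\label{eq:range}
\end{equation}
For every $L\ge1$ and almost every $(\bt,\psi_1,\ldots,\psi_s)$,
\begin{equation}
\rank F(L)=\min\big(u(L),\,C_s\big).
\label{eq:main}
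\end{equation}
Moreover, there are integers $1\le p_0\le p$ and $0\le b,L_0\le\poly$, depending only on the ansatz, such that the right side equals $\min(p_0L+b,\,C_s)$ for all $L\ge L_0$. The rank saturates at depth exactly $\lceil(C_s-b)/p_0\rceil$.
\end{theorem}

The hardware-efficient ansatz (HEA) applies $R_y$ and then $R_z$ to each qubit, followed by CX gates on $(0,1),(1,2),\ldots,(N-2,N-1)$ in that order. Appendix~\ref{app:hea} evaluates its constants.

\begin{corollary}[HEA]
\label{cor:hea}
For the HEA with $N$ sufficiently large and $s$ as in Eq.~\eqref{eq:range}, almost all angles and inputs give $\rank F(L)=\min(2NL,\,C_s)$ at every depth. For one generic input, the rank saturates at depth $\lceil(2^N-1)/N\rceil$.
\end{corollary}

This is the depth that Ref.~\cite{source} prescribes. Theorem~\ref{thm:main} can also be read as a count of data. Within the range~\eqref{eq:range}, $s$ generic states detect every independent direction of a circuit if and only if $C_s\ge u(L)$.

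Equality cannot hold for every input. One layer of N-Local has $u(1)=3N$, but its rank on $\ket0$ is $2N$~\cite{source}.

From here on we assume Eq.~\eqref{eq:range}. None of the polynomial bounds below depends on $c$ or $s$. By taking $c$ large we can therefore make $d/s$ exceed any fixed power of them.

\section{\label{sec:angles}Independent angles}
A universal ansatz can imitate any short circuit. This section uses that fact to place chosen operators in limits of tangent spaces, and deduces the growth rate of $u(L)$.

\subsection{Limit spaces}
A unitary has \emph{cost} at most $\kappa$ if it is a product of $\kappa$ Pauli rotations and any number of Clifford unitaries. A gate on a bounded number of qubits has bounded cost.

\begin{lemma}[Compilation]
\label{lem:compile}
There is a $\tau\le\poly$ such that every unitary of cost at most $\kappa$ is implemented by the ansatz at every depth $L\ge(\kappa+1)\tau$. For a Clifford unitary, the angles can be taken in $\frac\pi2\Z$.
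\end{lemma}

Appendix~\ref{app:compile} gives the proof. A compiled circuit need not be a regular point, so its tangent space may be too small. Taking a limit restores the lost dimensions.

\begin{definition}[Limit space]
A limit space at depth $L$ is a limit, in the Grassmannian of $u(L)$-dimensional subspaces, of tangent spaces $T(\bt)$ at regular points.
\end{definition}

\begin{lemma}[Planting]
\label{lem:plant}
For each $\ell\ge1$ there is a set $B_\ell$ of $u(\ell)$ non-identity Pauli strings, containing $H_1$, with the following property. Let $g_1,\ldots,g_M$ have cost at most $\kappa$, and let $L\ge M(\ell+(2\kappa+1)\tau)$. Then some limit space at depth $L$ contains $g_i^\dagger Pg_i$ for all $i$ and all $P\in B_\ell$. If the $g_i$ are Clifford, this limit space can be chosen to be spanned by Pauli strings.
\end{lemma}
\begin{proof}
Fix a point $\bt^0$ and positive weights $w_\nu$ that are linearly independent over $\mathbb Q$. Choose generators that form a basis of $T(\bt)$ for almost all $\bt$. Their wedge product at $\bt^0+\boldsymbol\delta$ is a non-zero convergent power series in $\boldsymbol\delta$. On the curve $\delta_\nu=\varepsilon^{w_\nu}$, exactly one monomial dominates as $\varepsilon\to0$. The tangent spaces along the curve therefore converge to the limit space whose wedge is the coefficient of that monomial.

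Suppose that all angles of $\bt^0$ lie in $\frac\pi2\Z$. Then $P_\nu=\hat H_\nu(\bt^0)$ is a Pauli string, and
\[
\hat H_\nu(\bt^0+\boldsymbol\delta)=V^\dagger P_\nu V,\qquad V=e^{-i\delta_{\nu-1}P_{\nu-1}/2}\cdots e^{-i\delta_1P_1/2}.
\]
Conjugation by a Pauli string $Q$ changes this operator only by an overall sign and by reversing those $\delta_j$ for which $P_j$ anticommutes with $Q$. Each Taylor coefficient of the wedge is thus preserved up to sign. The limit space is invariant under all Pauli conjugations. Distinct strings carry distinct characters of this action, so the limit space is spanned by strings.

Let $B_\ell$ be the strings obtained in this way at depth $\ell$ with $\bt^0=0$. It contains $H_1$ because $\hat H_1=H_1$.

At depth $L$, take $M$ blocks of $\ell$ layers with zero angles. Before block $i$, use Lemma~\ref{lem:compile} to bring the product of all earlier gates to $g_i$. Each such step has cost at most $2\kappa$. Fill any remaining layers with zero angles. On each block use a positive multiple of the weights that define $B_\ell$, which leaves the limit of that block unchanged. Choose the multiples and the other weights so that all weights are rationally independent. The tangent space of the circuit contains the conjugated tangent space of each block, and this inclusion passes to the limit.
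\end{proof}

\subsection{Growth rate}
\begin{proposition}[Constant rate]
\label{prop:rate}
Let $L_0=4p\tau+2$. There are integers $1\le p_0\le p$ and $0\le b\le pL_0$ such that $u(L)=p_0L+b$ whenever $L\ge L_0$ and $u(L)\le(d^2-1)/2p$.
\end{proposition}
\begin{proof}
Set $u(0)=0$ and $\Delta_L=u(L)-u(L-1)\in\{0,\ldots,p\}$. At a generic point, the generators of layers $1,\ldots,L$ and those of layers $2,\ldots,L+1$ span two spaces of dimension $u(L)$. Their intersection has dimension at least $u(L-1)$. Hence $\Delta_{L+1}\le\Delta_L$.

A uniformly random Clifford $\gamma$ maps a non-identity string to a uniformly random one. For some $\gamma$, the sets $B_\ell$ and $\gamma^\dagger B_\ell\gamma$ therefore share at most $u(\ell)^2/(d^2-1)$ strings. Planting both at depth $2\ell+2\tau$ gives
\begin{equation}
\sum_{i=1}^\ell(\Delta_i-\Delta_{i+\ell})=2u(\ell)-u(2\ell)\le2p\tau+\frac{u(\ell)^2}{d^2-1}.
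\end{equation}
If $\Delta_\ell<\Delta_{\ell-1}$, the left side is at least $\ell-1$. If also $u(\ell)\le(d^2-1)/2p$, the last term is at most $\ell/2$, because $u(\ell)\le p\ell$. Together these force $\ell\le L_0$.

The formula follows with $p_0=\Delta_{L_0}$ and $b=\sum_{i\le L_0}(\Delta_i-p_0)$. Planting every Pauli string shows that $u$ eventually reaches $d^2-1>pL_0$, so $p_0\ge1$.
\end{proof}

\section{\label{sec:deficit}Rank deficit}
If the rank law fails, every limit space contains many singular matrices. Passing from a dependence at every vector to matrices of low rank is a standard step for locally linearly dependent operator spaces~\cite{pazzis}. We need the dimension of the resulting family, and we need it to persist in limits. The \emph{corank} of a matrix is the dimension of its kernel.

\begin{proposition}[Deficit witness]
\label{prop:deficit}
Suppose that the generic rank of $F(L)$ is less than $\min(u(L),C_s)$. Then there is an integer $\mu$ with $s\le\mu\le d-1$ such that, for every limit space $T$ at depth $L$, the space $\cT=T\oplus\R I$ has both of the following properties.
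\begin{enumerate}
\item[(i)] Every subspace of the complex span $\cT_\C$ of dimension $2s\mu-s^2$ contains a non-zero matrix of corank at least $\mu$.
\item[(ii)] For some orthogonal projector $\Pi$ of rank $\mu$, the map $S\mapsto\Pi S\Pi$ on $\cT$ has rank less than $2s\mu-s^2$, and its kernel has dimension greater than $2s(d-\mu)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $n=u(L)$, and let $e$ be the generic dimension of $\{S\in\cT(\bt):S\Psi=0\}$. By Eq.~\eqref{eq:eval}, the hypothesis says that
\begin{equation}
e\ge1,\qquad n+1-e\le C_s.
\label{eq:e}
\end{equation}
On a dense open set this kernel has a basis that is rational in $\cos\theta_\nu$, $\sin\theta_\nu$ and the real and imaginary parts of $\Psi$. Let $\mu$ be the corank of a generic combination of that basis, with $\bt$ and $\Psi$ also generic. Such a combination is non-zero and annihilates $\Psi$, so $s\le\mu\le d-1$. For almost every fixed $\bt$, a generic $\Psi$ gives the same $e$ and $\mu$. Fix such a regular $\bt$.

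Consider the equations
\[
S\Psi=0,\qquad S^{\mathsf T}\Phi=0,\qquad (S,\Psi,\Phi)\in\cT_\C\times\C^{d\times s}\times\C^{d\times s}.
\]
At $\Phi=\bar\Psi$, the solutions $S$ form the complex span of the Hermitian solutions. The pairs $(\Psi,\bar\Psi)$ are Zariski dense. The solutions thus form a vector bundle of rank $e$ over a Zariski open set of pairs. Its total space is irreducible of dimension $2sd+e$, and the points with $\Phi=\bar\Psi$ and $S$ Hermitian are Zariski dense in it.

Let $\Sigma\subset\cT_\C$ be the closure of the projection of this total space. It is an irreducible cone whose generic element has corank $\mu$. Over such an element, the columns of $\Psi$ and $\Phi$ lie in $\ker S$ and $\ker S^{\mathsf T}$, so the fibre has dimension at most $2s\mu$. Hence $\dim\Sigma\ge2s(d-\mu)+e$. With Eq.~\eqref{eq:e},
\begin{equation}
\dim\Sigma>2s(d-\mu),\qquad \dim\cT_\C-\dim\Sigma<2s\mu-s^2.
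\label{eq:sigma}
\end{equation}
A closed algebraic cone meets every subspace of dimension greater than its codimension in a non-zero point. This proves (i) for $\cT(\bt)$.

Choose a Hermitian $S_0\in\Sigma$ of corank $\mu$, and let $\Pi$ project onto its kernel. The cone $\Sigma$ lies in the variety of matrices of corank at least $\mu$, whose tangent space at $S_0$ is $\{S:\Pi S\Pi=0\}$. The kernel of $S\mapsto\Pi S\Pi$ on $\cT_\C$ therefore has dimension at least $\dim\Sigma$. This kernel is the complex span of the kernel on $\cT$, so Eq.~\eqref{eq:sigma} gives (ii).

Both properties are closed conditions on $\cT$. For (i), approximate the given subspace by subspaces of the approaching spaces and take a limit of unit vectors. For (ii), take a limit of the projectors. The points $\bt$ used above are dense among the regular points, so every limit space has both properties.
\end{proof}

\section{\label{sec:kernel}Kernel size}
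No value of $\mu$ is compatible with Proposition~\ref{prop:deficit} at the corner of the rank curve. The same $\mu$ must work for all limit spaces, so we may use a different limit space for each range of $\mu$.

Let $L^*$ be the first depth with $u(L^*)\ge C_s$. Throughout this section $L$ is $L^*-1$ or $L^*$, and $n=u(L)$. Then $|n-C_s|\le p$, and Proposition~\ref{prop:rate} applies. We have
\begin{equation}
n=p_0L+b,\qquad |n+1-2sd|\le sd/1000,\qquad L\ge sd/p.
\label{eq:corner}
\end{equation}

\subsection{Small kernels}
A subspace with only small kernels can be planted directly. We use a subcode of Roth's diagonal construction of rank-metric codes~\cite{roth}.

\begin{proposition}
\label{prop:small}
There is a $q\le\poly$ such that, for each $\mu$ with $s\le\mu\le d/q$, some limit space at depth $L$ violates (i).
\end{proposition}
\begin{proof}
Label the basis states by $x=0,\ldots,d-1$, and set
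\[
J=\sum_{x<d-1}\ket{x+1}\bra x,\qquad D=\sum_xe^{2\pi ix/d}\ket x\bra x.
\]
Let $\mathcal R$ be the complex span of the matrices $J^jD^k$ and their transposes, for $0\le j<\mu$ and $0\le k<\min(s,\mu-j)$. Its dimension is
\[
\sum_{|j|<\mu}\min(s,\mu-|j|)=2s\mu-s^2.
\]
Take a non-zero matrix in $\mathcal R$, and let $j$ be the largest signed offset of a non-zero diagonal. That diagonal lists the values of a non-zero polynomial of degree less than $\mu-|j|$ at $d-|j|$ distinct points. At least $d-\mu+1$ of them are non-zero, and they form the diagonal of a triangular submatrix. The corank is thus less than $\mu$.

It remains to plant $\mathcal R$. We claim that each spanning matrix other than $I$ is a complex combination of $O(1)$ operators $g^\dagger H_1g$ with $g$ of cost $O(N^2)$. For $0<j<d$, write $j=2^a(2h+1)$. Separating bit $a$ of $x$ from the higher and lower bits gives
\begin{equation}
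J^j=\big(\tilde J^{h}\otimes\ket1\bra0+\tilde J^{h+1}\otimes\ket0\bra1\big)\otimes I,
\label{eq:shift}
\end{equation}
where $\tilde J$ is the shift on the higher bits. For both exponents $m$ in Eq.~\eqref{eq:shift}, we have $\tilde J^m=(K_+^m+K_-^m)/2$, where $K_\pm$ is the cyclic shift with sign $\pm$ on its wrap-around entry. The quantum Fourier transform turns $K_+$ into a product of one-qubit phase gates. Such phase gates also conjugate $K_-$ to a multiple of $K_+$. All powers of $K_\pm$ therefore have circuits of $O(N^2)$ gates.

Since $D$ is itself a product of one-qubit phase gates, $J^jD^k$ is a combination of four operators $V\otimes\ket1\bra0$ or $V\otimes\ket0\bra1$. Here $V$ is a circuit of $O(N^2)$ gates on the qubits other than $a$. The same holds for the transpose. Each of these operators is a conjugate of $(X_a\mp iY_a)/2$ by a controlled $V$, and every non-identity string is a Clifford conjugate of $H_1$. For $j=0$ and $k>0$, the Fourier transform conjugates $D^k$ to $J^k+(J^{\mathsf T})^{d-k}$, which the previous case covers. This proves the claim.

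Lemma~\ref{lem:plant} with $\ell=1$ now gives $\mathcal R\subset\cT_\C$ once $L\ge s\mu\cdot\poly$. By Eq.~\eqref{eq:corner}, this holds for $\mu\le d/q$ with a suitable $q\le\poly$.
\end{proof}

\subsection{Large kernels}
The other two ranges need control of most of the limit space, which long blocks provide. Let $\kappa_0=O(N^2)$ be the cost in Lemma~\ref{lem:gram} below, and set
\[
\tau_1=(2\kappa_0+1)\tau,\qquad \ell=100(\tau_1+b+L_0),\qquad \beta=u(\ell),\qquad M=\lfloor L/(\ell+\tau_1)\rfloor.
\]
Lemma~\ref{lem:plant} can plant $M$ conjugates of $B_\ell$ by unitaries of cost $\kappa_0$. Since $\beta=p_0\ell+b\le\poly$, Eq.~\eqref{eq:corner} gives
\begin{equation}
1.95\,sd\le M\beta\le2.1\,sd.
\label{eq:blocks}
\end{equation}

\begin{proposition}
\label{prop:large}
Some limit space at depth $L$ violates (ii) for every $\mu$ with $0.9d\le\mu\le d-1$.
\end{proposition}
\begin{proof}
For a set $B$ of strings and a string $R$, let $m_B(R)$ count the pairs $(P,Q)\in B^2$ with $PQ\propto R$. We first make all these counts small for $R\ne I$.

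Take independent uniform Cliffords $\gamma_1,\ldots,\gamma_M$, and list the $M\beta$ strings $\gamma_i^\dagger P\gamma_i$ with $P\in B_\ell$. Let $B'$ be the set of strings in the list. For any $R$, two different entries have product proportional to $R$ with probability at most $1/(d^2-1)$. The expected number of such pairs is at most $5s^2$. With $R=I$, Markov's inequality gives $|B'|\ge M\beta-10s^2\ge1.94\,sd$ with probability at least $1/2$.

For $R\ne I$, changing one $\gamma_i$ changes $m_{B'}(R)$ by at most $2\beta$. The bounded differences inequality~\cite{mcdiarmid} gives
\[
\Pr\big[m_{B'}(R)>sd/8\big]\le\exp\Big(-\frac{2(sd/9)^2}{4M\beta^2}\Big)\le e^{-sd/(400\beta)}.
\]
By a union bound, some choice has $|B'|\ge1.94\,sd$ and $m_{B'}(R)\le sd/8$ for all $R\ne I$.

Plant these blocks in a limit space spanned by strings. Let $B$ be the $n+1$ strings that span $\cT$. Then $|B\setminus B'|\le sd/16$, and each extra string adds at most two pairs. Hence $m_B(R)\le sd/4$ for all $R\ne I$.

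Now let $\Pi$ have rank $\mu$, and let $\Pi^\perp=I-\Pi$ have rank $r=d-\mu\le d/10$. Define the real symmetric matrix $K_{PQ}=\mathrm{Re}\tr(\Pi^\perp PQ)/d$ on $B$. If $S=\sum_Pv_PP\in\cT$ has $\Pi S\Pi=0$, then
\[
d\,|v|^2=\|\Pi^\perp S\|_2^2+\|\Pi S\Pi^\perp\|_2^2\le2\tr(\Pi^\perp S^2)=2d\;v^{\mathsf T}Kv.
\]
The dimension of the space of such $S$ is therefore at most the number of eigenvalues of $K$ that are at least $1/2$, and so at most $4\|K\|_2^2$. Using $\sum_R\tr(\Pi^\perp R)^2=dr$ and $|B|\le2.5\,sd$,
\[
4\|K\|_2^2\le4\Big(\frac{|B|\,r^2}{d^2}+\frac{sd}{4}\cdot\frac rd\Big)\le2sr.
\]
Property (ii) requires a dimension greater than $2sr$.
\end{proof}

\subsection{Intermediate kernels}
Pauli strings are a poor choice in the remaining range, because a projector $(I+R)/2$ compresses half of them to zero. We conjugate the blocks by short random circuits instead. The next lemma says that the results stay nearly orthogonal under all large compressions at once.

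\begin{lemma}[Uniform Gram bound]
\label{lem:gram}
There is a distribution on unitaries of cost $\kappa_0=O(N^2)$ with the following property. Take $M\le d^2$ independent samples $g_i$ and a set of $\beta$ non-identity Pauli strings $P$, and put $A_{iP}=g_i^\dagger Pg_i$. For a projector $\Pi$ of rank $\mu\ge1$, let $G_\Pi$ be the matrix with entries $\tr(\Pi A_{iP}\Pi A_{jQ})/\mu$. Then
\begin{equation}
\E\sup_\Pi\Big\|G_\Pi-\frac\mu dI\Big\|_2^2\lesssim\beta^2N^4M\eta,\qquad \eta=\frac{\sqrt M}{d}+M^{-1/10}.
\label{eq:gram}
\end{equation}
\end{lemma}

Appendix~\ref{app:gram} gives the proof.

\begin{proposition}
\label{prop:mid}
Some limit space at depth $L$ violates (ii) for every $\mu$ with $d/q\le\mu\le0.9d$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:gram} to $B_\ell$. By Eq.~\eqref{eq:blocks}, $\eta\le\sqrt{3s/d}+(\beta/d)^{1/10}$. For $c$ large, the right side of Eq.~\eqref{eq:gram}, with its constant, is therefore at most $0.1\,sd/q^2$. Choose samples for which the supremum is at most this value, and plant the operators $A_{iP}$.

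Each zero eigenvalue of $G_\Pi$ contributes $(\mu/d)^2\ge q^{-2}$ to the squared norm. There are thus at most $0.1\,sd$ of them. Up to a factor $\mu$, the matrix $G_\Pi$ is the Gram matrix of the operators $\Pi A_{iP}\Pi$. Hence, for every $\Pi$ of rank $\mu$,
\[
\dim\Pi\cT\Pi\ge M\beta-0.1\,sd\ge1.85\,sd>2s\mu.
\]
This contradicts the rank bound in (ii).
\end{proof}

\subsection{Proof of the rank law}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:small}, \ref{prop:large} and~\ref{prop:mid} exclude every $\mu$ in Proposition~\ref{prop:deficit}. Eq.~\eqref{eq:main} therefore holds at depths $L^*-1$ and $L^*$.

Appending layers leaves the earlier $\hat H_\nu$ unchanged, so the spaces $\cT$ are nested in $L$. At depth $L^*-1$, the map $S\mapsto S\Psi$ is generically injective on $\cT$, so it is injective at every smaller depth. At depth $L^*$ the generic rank of $F$ is $C_s$, so it is $C_s$ at every larger depth. A generic rank is attained almost everywhere, by analyticity. This proves Eq.~\eqref{eq:main}.

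Finally, $u(L^*)\le C_s+p\le(d^2-1)/2p$ and $L^*>L_0$. Proposition~\ref{prop:rate} gives $u(L)=p_0L+b$ for $L_0\le L\le L^*$. Beyond $L^*$, both $u(L)$ and $p_0L+b$ are at least $C_s$. The remaining statements follow.
\end{proof}

\section{\label{sec:conclusion}Conclusion}
For a universal Pauli ansatz and generic data in the range~\eqref{eq:range}, counting gives the QFIM rank exactly (Theorem~\ref{thm:main}). Below the ceiling, the only redundant angles are those that are already redundant for the unitary. Two integers $p_0$ and $b$, both determined at polynomial depth, fix the exponentially large saturation depth to the layer.

Several questions remain. The proof varies the inputs, so it does not decide equality for $\ket0$ or for the states of a fixed data encoding. It does not reach $s$ comparable to $2^N$, where the problem becomes the full-rank question for unitary synthesis~\cite{wierichs}. Smaller DLAs and shared angles are not covered. We have not computed $c$, so the theorem says nothing about the few-qubit blocks used in experiments. It also concerns the rank alone, and gives no lower bound on the non-zero eigenvalues of the QFIM.

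\appendix

\section{\label{app:compile}Compilation}
This appendix proves Lemma~\ref{lem:compile}. Modulo Pauli strings and phases, the Clifford group is $\mathrm{Sp}=\mathrm{Sp}(2N,\mathbb F_2)$, of order at most $2^{4N^2}$. A rotation by $\pi/2$ about a string $H$ acts as the transvection $t_H$, which multiplies by $H$ the strings that anticommute with $H$. We use Eberhard's theorem~\cite[Theorem 1.2]{eberhard}: any generating set of $\mathrm{Sp}$ that contains a transvection gives a Cayley graph of diameter $N^{O(1)}$.

\textit{Generation}: Let $\Gamma$ be generated by the transvections of all the strings $W^{-j}H_kW^j$. A non-zero commutator $[H,P]$ is proportional to $t_H(P)$. Universality thus puts every non-identity string in the $\Gamma$-orbit of a generator. Then $\Gamma$ contains every transvection, so $\Gamma=\mathrm{Sp}$.

Let $\Gamma_m$ be the subgroup obtained from $0\le j<m$. It is the finite analogue of the depth-dependent Lie algebra of Ref.~\cite{zang}. If $\Gamma_m=\Gamma_{m+1}$, then $W$ normalises $\Gamma_m$, so $\Gamma_m=\Gamma$. Each strict inclusion at least doubles the order. Hence $\Gamma_m=\mathrm{Sp}$ for $m=4N^2$. Call its $h=pm$ generators $t_1,\ldots,t_h$, and let $\Delta\le\poly$ be the diameter.

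\textit{Exact depth}: Draw each angle of an $m$-layer circuit uniformly from $\{0,\pi/2\}$. Its average action on $\ell^2(\mathrm{Sp})$ is the unitary $W^m$ times the product of the orthogonal projectors $(1+t_i)/2$. Let $f$ be a unit vector of mean zero, and let $f_i$ be its image after $i$ projectors. If $\|f_h\|^2=1-\epsilon$, then $\sum_i\|f_i-f_{i-1}\|^2=\epsilon$, so $\|f_i-f\|\le\sqrt{h\epsilon}$. Since $t_if_i=f_i$, every element of $\mathrm{Sp}$ moves $f$ by at most $2\Delta\sqrt{h\epsilon}$. The mean squared displacement over the group is $2$, so $\epsilon\ge1/(2h\Delta^2)$.

After $O(h\Delta^2N^2)$ repetitions, the distribution is closer than $1/|\mathrm{Sp}|$ to uniform in $\ell^2$, and so has full support. The $h$ generators span the Pauli group, because their span is $\mathrm{Sp}$-invariant. A further $m$ layers with angles in $\{0,\pi\}$ therefore give $W^m$ times any Pauli string. Every Clifford thus occurs at one common depth $\tau_0\le\poly$. Layers with zero angles multiply by $W$, so every Clifford also occurs at every larger depth.

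\textit{Rotations}: A unitary of cost $\kappa$ is an alternating product of $\kappa+1$ Cliffords and $\kappa$ rotations about $H_1$. Each rotation takes one layer, with $W$ absorbed into the next Clifford. The lemma follows with $\tau=\tau_0+1$. \qed

\section{\label{app:gram}Gram bound}
This appendix proves Lemma~\ref{lem:gram}. There are too many projectors for a union bound over short circuits. We replace the supremum by the norm of one operator on many copies of the system. The same device underlies symmetric extensions~\cite{dps} and spectral methods for tensor PCA~\cite{wein,hastings}.

For a random Hermitian matrix, write $|X|_{2k}=(\E\,\overline{\tr}\,X^{2k})^{1/2k}$, with $\overline{\tr}$ the normalised trace. We use four known results.
\begin{enumerate}
\item[(R1)] There is a distribution on circuits of $O(N^2)$ two-qubit gates for which $\E[g^{\otimes4}\otimes\bar g^{\otimes4}]$ is within $d^{-10}$ of its Haar value in operator norm~\cite{bhh}. This is the distribution in the lemma.
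\item[(R2)] For Haar measure on $U(d)$ with the Hilbert--Schmidt metric, $\Var f\lesssim d^{-1}\E|\nabla f|^2$~\cite{meckes}.
\item[(R3)] Let $X$ be a sum of $M$ independent centred Hermitian matrices of size $D\ge2$ and norm at most $R$. Then $\E\|X\|\lesssim R\sqrt M\log D$, by the matrix Bernstein inequality. If $X_G$ is the centred Gaussian matrix with the same covariance, then $\big||X|_{2k}-|X_G|_{2k}\big|\lesssim Rk^2$, by the moment universality theorem of Ref.~\cite{bvh}.
\item[(R4)] Let $G_j$ be independent $d\times d$ GUE matrices with entry variance $1/d$, and let $a_j$ be Hermitian matrices of any size. Then $|\sum_jG_j\otimes a_j|_{2k}\lesssim\|\sum_ja_j^2\|^{1/2}$ for $k=O(d)$. This is the Haagerup--Thorbj{\o}rnsen bound~\cite{ht}; see also~\cite[Theorem 4.4]{pisier}.
\end{enumerate}

\textit{Moments}: First let $g$ be Haar random and $A_P=g^\dagger Pg$. With $\mathbb F$ the swap operator,
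\begin{equation}
\E[A_P\otimes A_Q]=\delta_{PQ}\,\frac{d\,\mathbb F-I}{d^2-1}.
\label{eq:mean}
\end{equation}
It follows that $\E\tr(\Pi A_P\Pi A_Q)/\mu=\delta_{PQ}\,\mu/d+O(d^{-2})$, and that $\E|\tr(YA_P)|^2\lesssim\|Y\|_2^2/d$ for every matrix $Y$.

For a unit vector $\xi$ and a Hermitian operator $\Omega$, both on $\C^d\otimes\C^d$, we have
\begin{equation}
\Var\bra\xi A_P\otimes A_Q^{\mathsf T}\ket\xi\lesssim\frac1d,\qquad
\Var\tr\big[\Omega\,(A_P\otimes A_P)\big]\lesssim\frac{\|\Omega\|_2^2}{d^2}.
\label{eq:var}
\end{equation}
Both bounds come from (R2). The first function is $4$-Lipschitz in $g$. The gradient of the second is at most $2\|\tr_2[\Omega(I\otimes A_P)]\|_2+2\|\tr_1[\Omega(A_P\otimes I)]\|_2$, whose mean square is $O(\|\Omega\|_2^2/d)$.

These quantities involve at most four copies of $g$ and of $\bar g$. Under (R1) the variance bounds are therefore unchanged, and the means change by $O(d^{-2})$. From here on $g$ has that distribution.

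Let $\xi$ be the unit vector whose entries are those of $\Pi/\sqrt\mu$. The entries of $G_\Pi$ are $\bra\xi A_{iP}\otimes A_{jQ}^{\mathsf T}\ket\xi$. We fix $P$ and $Q$, and show that they contribute $O(N^4M\eta)$ to Eq.~\eqref{eq:gram}.

\textit{Terms with $i=j$}: Put $Y_i=A_{iP}\otimes A_{iQ}^{\mathsf T}-\E[A_{iP}\otimes A_{iQ}^{\mathsf T}]$. Over all unit vectors $\xi$, Eq.~\eqref{eq:var} and (R3) give
\[
\E\sup_\xi\sum_i\bra\xi Y_i\ket\xi^2\lesssim\frac Md+\E\Big\|\sum_i\big(Y_i^{\otimes2}-\E Y_i^{\otimes2}\big)\Big\|\lesssim\frac Md+N\sqrt M.
\]
This is $O(NM\eta)$. Replacing the mean by $\delta_{PQ}\,\mu/d$ adds $O(Md^{-4})$.

\textit{Terms with $i\ne j$}: Two different indices differ in some binary digit. The pairs $i\ne j$ are thus covered by $O(N)$ products $\mathcal I\times\mathcal J$ of disjoint index sets. It suffices to prove, for each product, that
\begin{equation}
\E\sup_\xi\phi(\xi)\lesssim N^3M\eta,\qquad
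\phi(\xi)=\sum_{i\in\mathcal I,\,j\in\mathcal J}\bra\xi A_{iP}\otimes A_{jQ}^{\mathsf T}\ket\xi^2.
\label{eq:phi}
\end{equation}
Define the independent operators
\[
\mathcal A=\sum_{i\in\mathcal I}A_{iP}\otimes A_{iP},\qquad
\mathcal B=\sum_{j\in\mathcal J}A_{jQ}^{\mathsf T}\otimes A_{jQ}^{\mathsf T},
\]
and set $z=\|\mathcal B\|$. Eq.~\eqref{eq:mean}, (R3) and $M\le d^2$ give $\|\E\mathcal A\|\lesssim M/d$ and $\E z\lesssim N\sqrt M$.

Let $t=\lceil M^{1/5}\rceil$. Take copies $0,1,\ldots,t$ of $\C^d\otimes\C^d$, each with a left and a right factor. For an operator $Y$ on two factors, define
\[
\Lambda(Y)=\sum_{a=1}^tY^{0a}\otimes\mathcal B^{0a},
\]
where $Y^{0a}$ acts on the left factors of copies $0$ and $a$, and $\mathcal B^{0a}$ on their right factors. Each term of $\Lambda(\mathcal A)$ has expectation $\phi(\xi)$ in the state $\xi^{\otimes(t+1)}$. Hence
\begin{equation}
t\sup_\xi\phi(\xi)\le\|\Lambda(\mathcal A)\|\le tz\,\|\E\mathcal A\|+\|X\|,\qquad X=\Lambda(\mathcal A-\E\mathcal A).
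\label{eq:lift}
\end{equation}

Condition on $\mathcal B$. Then $X$ is a sum over $i\in\mathcal I$ of independent centred matrices of norm at most $2tz$. Its size is $4^k$ with $k=(t+1)N=O(d)$, so $\E\|X\|\le2|X|_{2k}$. Its Gaussian model is $\Lambda(\mathcal G)$, where $\mathcal G$ is centred Gaussian with the covariance of $\mathcal A$.

By Eq.~\eqref{eq:var}, this covariance is at most $O(M/d^2)$ times the identity on Hermitian operators. Now let $R$ run over all $d^2$ Pauli strings, and take independent GUE matrices $G_R$. The matrix $\mathcal G_0=d^{-1}\sum_RG_R\otimes R$ has covariance $d^{-2}$ times the identity. A multiple $O(\sqrt M)\,\mathcal G_0$ is therefore distributed as $\mathcal G$ plus an independent centred Gaussian. Jensen's inequality gives $|\Lambda(\mathcal G)|_{2k}\lesssim\sqrt M\,|\Lambda(\mathcal G_0)|_{2k}$.

We have $\Lambda(\mathcal G_0)=\sum_RG_R\otimes a_R$, where $G_R$ acts on the left factor of copy $0$ and $a_R=d^{-1}\sum_aR^a\otimes\mathcal B^{0a}$. The identity $\sum_RR\otimes R=d\,\mathbb F$ gives
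\[
\sum_Ra_R^2=\sum_a(\mathcal B^{0a})^2+\frac1d\sum_{a\ne a'}\mathbb F^{aa'}\otimes\mathcal B^{0a}\mathcal B^{0a'}.
\]
Its norm is at most $(t+t^2/d)z^2\le2tz^2$. By (R4) and (R3), $\E\|X\|\lesssim z\sqrt{Mt}+tzk^2$.

We insert this in Eq.~\eqref{eq:lift} and average over $\mathcal B$:
\[
\E\sup_\xi\phi(\xi)\lesssim N\sqrt M\Big(\frac Md+\sqrt{\frac Mt}+k^2\Big)\lesssim N^3M\eta.
\]
This is Eq.~\eqref{eq:phi}. Summing over the $O(N)$ products and the $\beta^2$ pairs $(P,Q)$ proves the lemma. \qed

\section{\label{app:hea}Worked example}
This appendix proves Corollary~\ref{cor:hea} by showing that the HEA has $p_0=2N$ and $b=0$ for large $N$. The HEA is universal: its rotations generate $\mathfrak{su}(2)$ on each qubit, and $WZ_qW^\dagger=Z_{q-1}Z_q$ for $q\ge1$. As in Refs.~\cite{haferkamp,source}, we count distinct Pauli strings at Clifford angles. Because $p_0$ is an integer, it is enough to lose less than one string per layer on average.

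\textit{Random angles}: In each layer, a qubit is either \emph{off}, with both angles $0$, or \emph{on}, with both angles $\pi/2$. A qubit that is on cycles $X\to Z\to Y\to X$. Qubit $0$ is always on, and the last two qubits are always off. All other choices are independent fair coins.

Two generators have the same pull-back exactly when the earlier one, pushed forward through the circuit, equals the later one. We then say that the earlier one \emph{collides}. This cannot happen within a layer, so it requires the pushed-forward string to enter a later layer with weight one. The generators that never collide give distinct strings.

\textit{Motion of a string}: Write a string as $X^xZ^z$. The CX chain acts by
\begin{equation}
x_j\mapsto x_0+\cdots+x_j,\qquad z_j\mapsto z_j+z_{j+1}\pmod2,
\label{eq:chain}
\end{equation}
with $z_N=0$. The right end of the support retreats by at most one site per layer. If the left end carries $Y$ or $Z$ just before the chain, it becomes a $Z$ one site further left. The rotations keep a $Z$ in $\{Y,Z\}$, so this continues until the left end reaches qubit $0$. We call such a string \emph{moving}. Its width does not decrease.

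Call a string \emph{heavy} if it enters a layer with weight at least $N/4$. The coins of that layer make it uniform over at least $2^{N/4-3}$ strings, and later gates act by independent random permutations. In a circuit of depth $L=\lfloor2^{N/5}\rfloor$, it then collides with probability at most $3NL\,2^{3-N/4}=o(1/N)$. It remains to bound the probability of a collision before the string becomes heavy.
\begin{itemize}
\item $Y_q$ with $q\le N/2$ meets the chain with $x_q=1$ and becomes heavy at once.
\item $Z_0$ is fixed by the chain. In the next layer it is $Z_0$ at the $R_y$ gate and $X_0$ at the $R_z$ gate, so it does not collide. It leaves the rotations as $Y_0$ and becomes heavy.
\item $Z_q$ with $1\le q\le N/2$ keeps a $Z$ at its right end $q$ as long as $\sum_jx_j$ is even before each chain. In every later layer the coin at $q$ makes this sum odd with probability $1/2$, and the string then becomes heavy. The left end enters the $q$th later layer at qubit $0$ and is turned into $Y$, so it is still there one layer later. A collision therefore needs $q+1$ even sums in a row. The total probability is at most $\sum_{q\ge1}2^{-(q+1)}=1/2$.
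\item For $q>N/2$, the string $Z_q$ moves at once and has width at least two. So does $Y_q$ if its qubit is off. The left end then arrives as a $Z$ on each qubit $j=\lfloor N/2\rfloor,\ldots,1$. By Eq.~\eqref{eq:chain}, the coin at $j$ flips all of $x_j,\ldots,x_{N-1}$ after the chain, so one of its outcomes makes the string heavy. The probability of an earlier collision is at most $2^{-\lfloor N/2\rfloor}$.
\item $Y_q$ with $q>N/2$ on a qubit that is on becomes $X_q\cdots X_{N-1}$, of width $r+1$ with $r=N-1-q\ge2$. Its left end stays at $q$, and starts moving with probability $1/2$ in each layer. If it starts within $r$ layers, the width is still at least two and the previous case applies. The other outcomes have total probability at most $\sum_{r\ge2}\frac12\,2^{-r}=1/4$.
\end{itemize}

The expected number of colliding generators per layer is thus at most $3/4+o(1)$. Hence $u(L)\ge(2N-3/4-o(1))L$ at $L=\lfloor2^{N/5}\rfloor$. Proposition~\ref{prop:rate} gives $u(L)=p_0L+b$ with $b\le\poly$, so $p_0=2N$ for large $N$. The increments $\Delta_i$ are non-increasing and at most $2N$, so they all equal $2N$ up to the corner, and $b=0$. Theorem~\ref{thm:main} now gives $\rank F(L)=\min(2NL,\,C_s)$ at every depth. \qed

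\end{document}
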